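\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}

\title{Optimal dynamic carbon regulation under a hard cap\\ Fisher information and a cubic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear-quadratic carbon market of Aïd and Biagini, the regulator meets a target for expected emissions with a dynamic allocation that makes the price constant. Realised emissions then exceed the target half of the time. We ask what an allocation can guarantee about realised emissions, and answer in the frictionless version of their model. A law with the prescribed mean is the law of total emissions in some equilibrium if and only if it has finite variance and \emph{finite Fisher information}. Up to a factor four, its least additional social cost is a weighted sum of its relative entropy and relative Fisher information. In particular, any cap strictly above the expected target can be enforced with probability one. We construct the cheapest policy that does so from a Burgers equation. This policy obeys a \emph{cubic law}: emissions end within $x$ of the cap with probability asymptotic to a multiple of $x^3$, and the terminal price exceeds $r$ with probability asymptotic to a multiple of $r^{-3}$.
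\end{abstract}

\section{Introduction}

The traditional argument for emissions trading over a carbon tax is that trading fixes the quantity emitted. This matters when climate objectives are written as carbon budgets. Yet a fixed supply of allowances passes every economic shock on to the price, and the European Union has responded by making supply contingent, through the Market Stability Reserve. Once supply reacts to shocks, it is no longer clear what the system promises about quantities. The tension goes back to Weitzman (1974) \cite{Wei} and to the hybrid instruments of Roberts and Spence (1976) \cite{RS}.

Aïd and Biagini (2023) \cite{AB} solve the design problem in continuous time for a regulator who constrains \emph{expected} emissions. Their optimal allocations absorb all aggregate shocks and make the price constant. Aïd et al.\ (2025) \cite{AABT} add production and inflation, and again find that optimal allocations remove price volatility. Bonesini and Lanaro (2026) \cite{BL} and Aïd, Cannerozzi and Ferrari (2026) \cite{ACF} study mean-field models of permit auctions and of the reserve. Under a constant price, total emissions in \cite{AB} are Gaussian with their unregulated variance, so the optimal cap-and-trade system has no cap. We therefore ask two questions which, to our knowledge, have not been considered. Which laws of total emissions can a dynamic allocation produce? What is the cheapest allocation that keeps emissions below a given level with certainty?

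We keep the firms, the quadratic penalty and the frictionless market of \cite{AB}. After normalisation, the regulator chooses a square integrable martingale $p$ with $p_0=0$, the deviation of the price from its constant level. Total emissions and the additional social cost are
\[
Z=B_1-\int_0^1p_t\,dt,\qquad J(p)=\frac12\E\int_0^1p_t^2\,dt+\frac\kappa2\E[p_1^2],
\]
where $B$ is a Brownian motion and $\kappa>0$ is inversely proportional to the penalty.

Our first finding is that a centred law is attainable exactly when its Fisher information $I$ relative to the standard Gaussian law is finite. Its least cost lies between $H+\kappa I/8$ and $H+\kappa I/2$, where $H$ is its relative entropy. Sufficiency and the upper bound come from the drift of Föllmer (1985) \cite{Fol}, see Lehec (2013) \cite{Leh}. The new part is the converse: \emph{every} such martingale drift satisfies $I\le4\E[p_1^2]$. Bank, Soner and Voß (2017) \cite{BSV} and Biagini and Žitković (2022) \cite{BZ} characterise the random variables that are time integrals of adapted processes. Here only the law is prescribed, and the integrand must be a martingale bounded in $L^2$.

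Our main finding is the optimal policy under an almost sure cap. We construct it, prove that its price is unique, and obtain exact tail asymptotics. The cap binds but is never reached, and the terminal price has a Pareto tail of index three, whatever the parameters. For $\kappa=0$ such problems reduce to conditioning a Brownian motion. That reduction is not available for $\kappa>0$. Dolinsky, Gottesman and Gurel-Gurevich (2020) \cite{DGG} solve a related one-sided target problem, with a digital target and a running cost only. Burgers-type equations appear in carbon markets with an exogenous cap in Carmona et al.\ (2013) \cite{CDET} and Carmona and Delarue (2013) \cite{CD}.

Two further sources of ideas should be named. The cost $J$ is a martingale transport cost with weight $(1-t)^{-1}+\kappa(1-t)^{-2}$, see \eqref{eq:Jm}. A constant weight gives the problem of Backhoff-Veraguas et al.\ (2020) \cite{BBHK}, and our change of state variable is analogous to the one used for the Schrödinger--Bass bridge by Henry-Labordère et al.\ (2026) \cite{HL}. The Fisher bound rests on the gradient flow structure of Jordan, Kinderlehrer and Otto (1998) \cite{JKO}. Its Lyapunov function is of a type used in convex optimisation to bound final gradients, see Suh, Roh and Ryu (2022) \cite{SRR}.

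The results also qualify the advantage of dynamic over static allocation. In the calibration of \cite{AB}, less than $8.3\%$ of that advantage remains if the dynamic policy must deliver the same law of emissions as the static one.

Section~\ref{sec:model} recalls the model and reduces it to the form above. Section~\ref{sec:laws} characterises the attainable laws, and Section~\ref{sec:cap} solves the problem with a cap. Section~\ref{sec:comp} turns to existing policies. The longer proofs are in the Appendix.

\section{The model}\label{sec:model}

We use the frictionless market of \cite{AB}. The filtration is the augmented filtration of a multidimensional Brownian motion, and $W^1,\dots,W^N$ are standard Brownian motions with constant correlations. Firm $i$ chooses an abatement rate $\alpha^i$ and a trading rate $\beta^i$ in the space $\mathcal L^2$ of progressively measurable processes square integrable for $d\P\otimes dt$. Its emissions and bank account are
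\[
E^i_t=\int_0^t(\mu_i-\alpha^i_s)\,ds+\sigma_iW^i_t,\qquad X^i_t=A^i_t+\int_0^t\beta^i_s\,ds-E^i_t .
\]
The cumulative allocation $A^i$ is a square integrable semimartingale. The regulator commits to it at time $0$ as a function of the shocks. Taking $A^i$ and the price $P\in\mathcal L^2$ as given, the firm minimises
\[
\E\Big[\int_0^T\Big(h_i\alpha^i_t+\frac{(\alpha^i_t)^2}{2\eta_i}+P_t\beta^i_t\Big)dt+\lambda(X^i_T)^2\Big],\qquad h_i,\eta_i,\lambda>0 .
\]
An equilibrium is a price together with optimal controls such that $\sum_i\beta^i=0$. The social cost $C$ is the sum of the firms' equilibrium costs.

\medskip\noindent{\bf Assumptions.} The variance rate $N^2\sigma^2$ of $\sum_i\sigma_iW^i$ is positive. The regulator uses allocations that admit an equilibrium, and total emissions $E_T=\sum_iE^i_T$ must meet the expected target $\E[E_T]=\bar E:=\rho T\sum_i\mu_i$, with $0<\rho<1$. As in \cite{AB}, allocations, prices and abatement rates have no sign constraints or bounds.
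\medskip

Item (i) below is from \cite{AB}. We include the short proof.

\begin{Proposition}\label{prop:eq}
\begin{enumerate}[\upshape (i)]
\item An allocation has at most one equilibrium price $P$. It is a square integrable martingale, and $\alpha^i=\eta_i(P-h_i)$, $X^i_T=-P_T/(2\lambda)$.
\item Every square integrable martingale $P$ is the equilibrium price of the allocation
\begin{equation}\label{eq:alloc}
A^i_t=\int_0^t\big(\mu_i-\eta_i(P_s-h_i)\big)ds+\sigma_iW^i_t-\frac{P_t}{2\lambda}.
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
The firm's cost is convex and differentiable, so optimality is equivalent to $h_i+\alpha^i_t/\eta_i=P_t=-2\lambda\E_t[X^i_T]$. Put $\bar\eta=\frac1N\sum_i\eta_i$. By market clearing, the difference $D$ of two equilibrium prices satisfies $D_T/(2\lambda)+\bar\eta\int_0^TD_t\,dt=0$. Multiplying by $D_T$ and taking expectations gives $D=0$. Under \eqref{eq:alloc}, the controls $\alpha^i=\eta_i(P-h_i)$ and $\beta^i=0$ give $X^i=-P/(2\lambda)$, so they are optimal.
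\end{proof}

It follows that
\begin{gather*}
E_T=T\sum_i(\mu_i+\eta_ih_i)-N\bar\eta\int_0^TP_t\,dt+\sum_i\sigma_iW^i_T,\\
C=\frac{N\bar\eta}2\E\int_0^TP_t^2\,dt+\frac N{4\lambda}\E[P_T^2]-\frac T2\sum_i\eta_ih_i^2 .
\end{gather*}
The expected target fixes the initial price at a level $\hat P_0$. The constant price $\hat P_0$ is the optimum of \cite{AB}, and we call its cost $\hat C$. Rescale time to $[0,1]$ and set
\[
B_t=\frac{\sum_i\sigma_iW^i_{tT}}{N\sigma\sqrt T},\qquad p_t=\frac{\bar\eta\sqrt T}{\sigma}(P_{tT}-\hat P_0),\qquad Z=\frac{E_T-\bar E}{N\sigma\sqrt T},\qquad\kappa=\frac1{2\lambda\bar\eta T}.
\]
Then $B$ is a standard Brownian motion, $p$ ranges over the space $\M$ of square integrable martingales with $p_0=0$, and
\begin{equation}\label{eq:ZJ}
Z=Z(p)=B_1-\int_0^1p_t\,dt,\qquad C-\hat C=\frac{N\sigma^2}{\bar\eta}J(p),\qquad J(p)=\frac12\E\int_0^1p_t^2\,dt+\frac\kappa2\E[p_1^2].
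\end{equation}
We write $\tau=1-t$ for the time to maturity. Inside a time integral, $\tau$ is one minus the integration variable. The emission forecast $m_t=\E_t[Z]$ satisfies
\begin{equation}\label{eq:Jm}
m_t=B_t-\int_0^t\tau\,dp,\qquad J(p)=\frac12\E\int_0^1(\kappa+\tau)\,d\langle p\rangle=\frac12\E\int_0^1\frac{\kappa+\tau}{\tau^2}\,d\langle m-B\rangle .
\end{equation}

\section{Implementable emission laws}\label{sec:laws}

A law $\pi$ on $\R$ is \emph{implementable} if $Z(p)$ has law $\pi$ for some $p\in\M$. Its cost $\mathcal C_\kappa(\pi)$ is the infimum of $J(p)$ over such $p$. Let $\gamma$ be the standard Gaussian law, with density $\varphi$ and distribution function $\Phi$. For $\pi=f\gamma$, put
\[
H(\pi)=\int f\log f\,d\gamma,\qquad I(\pi)=\int_{\{f>0\}}\frac{(f')^2}{f}\,d\gamma .
\]
We set $I(\pi)=\infty$ unless $\pi$ has a locally absolutely continuous density. Finiteness of $I(\pi)$ means that $\pi$ has finite variance and that its Lebesgue density $\varrho$ has finite Fisher information $\int(\varrho')^2/\varrho$. In that case
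\begin{equation}\label{eq:II}
I(\pi)=\int\frac{(\varrho')^2}{\varrho}\,dx-2+\int x^2\,d\pi .
\end{equation}

\begin{Theorem}\label{th:laws}
\begin{enumerate}[\upshape (i)]
\item For every $p\in\M$, the law $\pi$ of $Z(p)$ satisfies $I(\pi)\le4\,\E[p_1^2]$.
\item A centred law $\pi$ is implementable if and only if $I(\pi)<\infty$. In that case
\begin{equation}\label{eq:sand}
H(\pi)+\frac\kappa8I(\pi)\le\mathcal C_\kappa(\pi)\le H(\pi)+\frac\kappa2I(\pi).
\end{equation}
\item For each implementable $\pi$, $\mathcal C_\kappa(\pi)=H(\pi)+\frac\kappa2I(\pi)+o(\kappa)$ as $\kappa\to0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:laws}.
\end{proof}

The theorem has three consequences for the regulator.
\begin{enumerate}[\upshape (i)]
\item Precision in quantities requires dispersion in prices. Since $\sup\varrho\le\frac12\int|\varrho'|$, the Cauchy--Schwarz inequality and \eqref{eq:II} give, for every allocation and all $x<x'$,
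\begin{equation}\label{eq:anti}
\P(x\le Z\le x')\le(x'-x)\sqrt{\E[p_1^2]+1/2}.
\end{equation}
No allocation hits a given emission level with positive probability.
\item Densities with a jump are excluded too. This rules out uniform laws and Gaussian laws conditioned to lie below a cap, although their entropy is finite.
\item Certainty about a cap is nevertheless possible with a finite penalty. For each $\ell>0$, the law $\pi_\ell$ with density $\frac{15}{16\ell}(1-x^2/\ell^2)_+^2$ is implementable, because $\int(\varrho')^2/\varrho=10/\ell^2$.
\end{enumerate}

\section{Optimal dynamic regulation under a hard cap}\label{sec:cap}

The regulator now also requires $E_T\le\bar E+\ell N\sigma\sqrt T$ almost surely, for a margin $\ell>0$. Her problem is
\begin{equation}\label{eq:cap}
V(\ell)=\inf\{J(p):\ p\in\M,\ Z(p)\le\ell\ \text{a.s.}\}.
\end{equation}
By \eqref{eq:anti}, the margin $\ell=0$ is infeasible.

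\subsection{The shadow price of the cap}

Define
\[
K(\tau)=\frac{\tau^2}{\kappa+\tau},\qquad k(\tau)=K'(\tau)=\frac{\tau(2\kappa+\tau)}{(\kappa+\tau)^2}.
\]
The function $k$ is increasing and concave, with $k(0)=0$ and $k'(0)=2/\kappa$.

The following formal argument serves only as motivation. If the cap has a martingale multiplier $Q$, then by \eqref{eq:Jm} the first order condition is $(\kappa+\tau)dp=\tau\,dQ$. The variable $Y=m-\ell+K(\tau)Q$ then satisfies $dY=dB-k(\tau)Q\,dt$. A process $Q=q(\tau,Y)$ has no drift when $q$ solves the Burgers equation
\begin{equation}\label{eq:burgers}
\partial_\tau q=\tfrac12\partial_{yy}q-k(\tau)\,q\,\partial_yq .
\end{equation}
At maturity, $q$ should vanish for $y<0$ and be infinite for $y>0$.

Let $\chi(y)=e^{-1/y}\mathbf 1_{\{y>0\}}$. For real $n>0$, let $q^n$ be the bounded classical solution of \eqref{eq:burgers} with $q^n(0,y)=n\chi(ny)$. Put $\Lambda(z)=\varphi(z)/\Phi(-z)$. This function is positive and increasing, and $\Lambda(z)\ge z_+$.

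\begin{Proposition}\label{prop:burgers}
As $n\to\infty$, $q^n$ increases to a smooth solution $q$ of \eqref{eq:burgers} on $\{\tau>0\}$, nondecreasing in $y$. Put $b(\tau,z)=\sqrt\tau\,k(\tau)\,q(\tau,z\sqrt\tau)$. There is a smooth function $b_*$, independent of $\kappa$, such that
\begin{equation}\label{eq:b}
\Lambda(z)\le b(\tau,z)\le b_*(z)\le11e^z,\qquad b(\tau,z)\ge\frac{\kappa k(\tau)}{2\tau}\,b_*(z).
\end{equation}
\end{Proposition}

For $y\in\R$ and $t<1$, define
\begin{equation}\label{eq:Y}
dY_t=dB_t-k(\tau)Q_t\,dt,\qquad Y_0=y,\qquad Q_t=q(\tau,Y_t).
\end{equation}
Write also $z_t=Y_t/\sqrt\tau$, $b_t=b(\tau,z_t)$ and $\omega(\tau)=\sqrt\tau\,k(\tau)/k(1)$.

\begin{Lemma}\label{lem:est}
Equation \eqref{eq:Y} has a unique strong solution on $[0,1)$, and $Q$ is a positive square integrable martingale on $[0,t]$ for every $t<1$. There are positive constants $c$, $R$ and $C_\theta$, $\theta>0$, such that for all $t<1$
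\begin{equation}\label{eq:est}
\E[b_t]=b_0\,\omega(\tau),\qquad\E[e^{\theta z_t}]\le C_\theta\,\omega(\tau),\qquad\P(|z_t|\le R)\ge c\,\omega(\tau).
\end{equation}
They can be chosen uniformly for $\kappa>0$ and $y$ in a bounded set.
\end{Lemma}

Both statements are proved in Appendix~\ref{app:burgers}. For fixed $\kappa$ we have $k(1)\tau\le k(\tau)\le2\tau/\kappa$. Since $Q_t=b_t/(\sqrt\tau k(\tau))$, the bounds \eqref{eq:b} and \eqref{eq:est} imply
\begin{equation}\label{eq:mom}
\E[Q_t^\theta]=O\big(\tau^{3(1-\theta)/2}\big)\ \ (\theta>0),\qquad\E[Q_t|Y_t|]=O(\tau^{1/2}),\qquad\P(Y_t>0)=O(\tau^{3/2}).
\end{equation}
As $\E\int_0^1Q_t\,dt=Q_0$, the limit $Y_1$ exists almost surely.

\subsection{Main result}

\begin{Theorem}\label{th:cap}
Let $\kappa>0$ and $\ell>0$. There is exactly one $y\in\R$ such that $q(1,y)/(1+\kappa)-y=\ell$. Let $(Y,Q)$ be given by \eqref{eq:Y} with this $y$.
\begin{enumerate}[\upshape (1)]
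\item Problem \eqref{eq:cap} has the unique solution
\begin{equation}\label{eq:phat}
\hat p_t=\int_0^t\frac{\tau}{\kappa+\tau}\,dQ .
\end{equation}
It is implemented by the allocation \eqref{eq:alloc}, and the resulting emissions are $\hat Z=\ell+Y_1$.
\item The function $V$ is convex and continuously differentiable, with $V'(\ell)=-Q_0$. For $\ell\le1$,
\[
\frac{\kappa}{32\ell^2}-\frac\kappa4\le V(\ell)\le\frac{5(1+\kappa)}{\ell^2}.
\]
\item The price has a floor: $\hat p_t\ge-Q_0/(1+\kappa)$ for all $t$.
\item There are absolute constants $c_1,c_2\in(0,\infty)$ such that
\[
\P(\ell-\hat Z\le x)\sim c_1\frac{Q_0}\kappa\,x^3\quad(x\downarrow0),\qquad\P(\hat p_1>r)\sim c_2\frac{Q_0}\kappa\,r^{-3}\quad(r\to\infty).
\]
\item There is a constant $C_\ell$, depending only on $\ell$, such that for all $0<x\le1$
\[
\frac1{C_\ell}\,\frac{(1+\kappa)x^3}{\kappa+x^2}\le\P(\ell-\hat Z\le x)\le C_\ell\,\frac{(1+\kappa)x^3}{\kappa+x^2}.
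\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Start from an arbitrary $y$, define $p$ on $[0,1)$ by \eqref{eq:phat}, and put $L(y)=q(1,y)/(1+\kappa)-y$.

\emph{Feasibility.} Integration by parts gives
\[
\E[p_t^2]\le\kappa^{-2}\Big(\tau^2\E[Q_t^2]+2\int_0^t(1-s)\E[Q_s^2]\,ds\Big),
\]
which is bounded by \eqref{eq:mom}. So $p$ extends to an element of $\M$. By \eqref{eq:Jm} and another integration by parts,
\begin{equation}\label{eq:mY}
m_t=B_t-\int_0^tK(\tau)\,dQ=L(y)+Y_t-K(\tau)Q_t .
\end{equation}
Since $K(\tau)Q_t\to0$ in $L^1$, we obtain $Z(p)=L(y)+Y_1$. By \eqref{eq:mom}, $Y_1\le0$ almost surely. Thus $Z(p)\le L(y)$, and $L(y)>0$ because $Z(p)$ is centred and not constant.

\emph{Optimality.} Let $p'\in\M$ satisfy $Z(p')\le\ell'$, so that its forecast satisfies $m'\le\ell'$. We have $(\kappa+\tau)dp=\tau\,dQ$ and $d(m-m')=\tau\,d(p'-p)$. Hence, for $t<1$,
\begin{align*}
\E\int_0^t(\kappa+\tau)\,d\langle p,p'-p\rangle&=\E[Q_t(m_t-m'_t)]\\
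&\ge Q_0(L(y)-\ell')+\E[Q_tY_t]-K(\tau)\E[Q_t^2].
\end{align*}
The last two terms are $O(\tau^{1/2})$ by \eqref{eq:mom}. Letting $t\to1$ gives
\begin{equation}\label{eq:verif}
J(p')\ge J(p)+J(p'-p)+Q_0\,(L(y)-\ell').
\end{equation}
So $p$ is the unique solution of \eqref{eq:cap} for the margin $L(y)$.

\emph{Choice of $y$.} The function $L$ is continuous and $L(-\ell)\ge\ell$. Put $I'=I(\pi_{\ell/2})$. Lemma~\ref{lem:foll} gives $p'$ with $Z(p')\le\ell/2$ and $J(p')\le(1+\kappa)I'/2$. For $y>0$, \eqref{eq:b} gives $Q_0\ge y/k(1)\ge(1+\kappa)y/2$. Then \eqref{eq:verif} yields $L(y)\le\ell/2+I'/y$. Therefore $L(y)=\ell$ has a solution in $[-\ell,2I'/\ell]$, an interval independent of $\kappa$.

Two solutions give the same optimal $p$, so their processes $Q$ differ by a constant. Both tend to $0$ in probability, by \eqref{eq:mom} with $\theta=1/2$. Hence they have the same $Q_0$, and the same $y=Q_0/(1+\kappa)-\ell$. This proves (1).

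\emph{Item (2).} The map $L:\R\to(0,\infty)$ is a continuous bijection, so $Q_0$ depends continuously on $\ell$. By \eqref{eq:verif}, $-Q_0$ is a subgradient of $V$ at $\ell$. Thus $V$ is convex and $C^1$. The upper bound follows from Lemma~\ref{lem:foll} applied to $\pi_\ell$, and from \eqref{eq:II}. For the lower bound, Markov's inequality applied to $\ell-\hat Z$ gives $\P(|\hat Z|\le\ell)\ge1/2$. Then \eqref{eq:anti} gives $\E[\hat p_1^2]\ge1/(16\ell^2)-1/2$.

\emph{Item (3).} This follows from $Q>0$ and the identity
\begin{equation}\label{eq:pQ}
\hat p_t=-\frac{Q_0}{1+\kappa}+\frac{\tau}{\kappa+\tau}Q_t+\int_0^t\frac{\kappa}{(\kappa+1-s)^2}Q_s\,ds .
\end{equation}
Items (4) and (5) are proved in Appendix~\ref{app:tails}.
\end{proof}

We add three comments.
\begin{enumerate}[\upshape (i)]
\item The shadow price has mean $Q_0>0$ at each date before maturity, yet it tends to zero. It is a strict local martingale on $[0,1]$. This is how the cap can bind without being reached.
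\item The same fact explains the exponent. When $|Y_t|$ is of order $\sqrt\tau$, $Q_t$ is of order $\tau^{-3/2}$. Its mean is constant, so this event has probability of order $\tau^{3/2}$. On it, the final distance to the cap is of order $\tau^{1/2}$, and by \eqref{eq:pQ} the terminal price is of order $\tau^{-1/2}$.
\item Shocks are Gaussian and costs are quadratic, but the optimal terminal price has an infinite third moment. The weight of its tail is proportional to the marginal cost of tightening the cap.
\end{enumerate}

\section{Comparison with existing policies}\label{sec:comp}

\subsection{Pure tax and static allocation}

A pure tax and the optimal allocation of \cite{AB} both give $Z=B_1$. Under a static allocation the total number of allowances is deterministic. By Proposition~\ref{prop:eq} this means $Z=\kappa p_1$, that is, $dp=dB/(\kappa+\tau)$. Emissions then have the centred Gaussian law $\pi^{\rm stat}$ of variance $\kappa/(1+\kappa)$, and
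\[
J^{\rm stat}=\tfrac12\log(1+1/\kappa).
\]
Multiplied by $N\sigma^2/\bar\eta$, this is the advantage of dynamic over static allocation found in \cite{AB}. All three policies exceed any cap with positive probability. The static one, however, has a smaller emission variance, which suggests a comparison at equal variance.

\begin{Proposition}\label{prop:mv}
\begin{enumerate}[\upshape (i)]
\item For $v\in(0,1)$, the unique minimiser of $J$ under $\E[Z^2]\le v$ is given by
\[
dp=\frac{\theta\tau}{\kappa+\tau+\theta\tau^2}\,dB,\qquad\text{where $\theta>0$ solves}\quad\int_0^1\Big(\frac{\kappa+\tau}{\kappa+\tau+\theta\tau^2}\Big)^2d\tau=v .
\]
\item The static allocation satisfies $0<J^{\rm stat}-\mathcal C_\kappa(\pi^{\rm stat})\le\dfrac3{8(1+\kappa)}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Write $dp=\xi\,dB+dp^\perp$ with $p^\perp$ orthogonal to $B$. Then
\[
2J+\theta\E[Z^2]=\E\int_0^1\big((\kappa+\tau)\xi^2+\theta(1-\tau\xi)^2\big)dt+\E\int_0^1(\kappa+\tau+\theta\tau^2)\,d\langle p^\perp\rangle .
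\]
Pointwise minimisation gives the stated $p$. Its emission variance decreases continuously from $1$ to $0$ as $\theta$ increases, which proves (i). Its emissions are Gaussian and it differs from the static policy, which gives the strict inequality in (ii). Finally, $H(\pi^{\rm stat})=J^{\rm stat}-\frac1{2(1+\kappa)}$ and $I(\pi^{\rm stat})=\frac1{\kappa(1+\kappa)}$, so \eqref{eq:sand} gives the upper bound.
\end{proof}

Price volatility under the efficient policy vanishes at maturity, the date at which it peaks under the static one.

\subsection{Numerical illustration}

The calibration of \cite{AB} has $T=10$, $\bar\eta=6\cdot10^8$ and $\lambda=7.5\cdot10^{-7}$, so $\kappa=1/9000$ and $J^{\rm stat}\approx4.55$. By Proposition~\ref{prop:mv}, at most $0.375$ of this amount, or less than $8.3\%$, can be saved without changing the law of emissions. The rest is obtained by letting their standard deviation grow by a factor $\sqrt{9001}\approx95$.

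For the hard cap, Theorem~\ref{th:cap}(5) locates the cubic regime at $x\lesssim\sqrt\kappa$. Here this is about one percent of the unregulated standard deviation. Further from the cap, the probability grows linearly in $x$, as it does for a truncated Gaussian law.

\section{Conclusion}

In the frictionless linear-quadratic market, dynamic allocation can produce exactly the emission laws with finite variance and finite Fisher information. It can therefore turn a finite penalty into an almost sure cap. The cost grows like the inverse square of a small margin, and the optimal price has a floor and a cubic upper tail. These conclusions rely on commitment and on unbounded abatement rates. We have not determined the best constant in Theorem~\ref{th:laws}(i), nor the numerical values of $c_1$ and $c_2$.

\appendix
\section{Proofs and computations}

\subsection{Proof of Theorem~\ref{th:laws}}\label{app:laws}

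Let $\mathbb W$ be Wiener measure on $C[0,1]$, with coordinate process $w$. For a progressively measurable $a$, the law $\mathbb Q'$ of $B+\int_0^\cdot a_t\,dt$ satisfies \cite[Proposition 1]{Leh}
\begin{equation}\label{eq:ent}
H(\mathbb Q'\mid\mathbb W)\le\frac12\E\int_0^1a_t^2\,dt .
\end{equation}
The next lemma is Föllmer's equality case. We check that it can be realised on the given probability space.

\begin{Lemma}\label{lem:foll}
Let $\pi=f\gamma$ be centred with $I(\pi)<\infty$, and put $\mathbb Q=f(w_1)\mathbb W$. There is $p\in\M$ such that $X=B-\int_0^\cdot p_t\,dt$ has law $\mathbb Q$, each $p_t$ is a function of $X_t$, and
\[
\frac12\E\int_0^1p_t^2\,dt=H(\pi),\qquad\E[p_1^2]=I(\pi).
\]
In particular $Z(p)$ has law $\pi$ and $J(p)\le(1+\kappa)I(\pi)/2$.
\end{Lemma}

\begin{proof}
By Cauchy--Schwarz, $f'\in L^1(\gamma)$. For $0<t<1$, put
\[
v(t,x)=\frac{\E[f'(x+B_{1-t})]}{\E[f(x+B_{1-t})]} .
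\]
By Föllmer's theorem \cite[Theorem 2]{Leh}, $w$ is under $\mathbb Q$ a weak solution of $dX=v(t,X)\,dt+dB$, $X_0=0$, and $H(\pi)=\frac12\E^{\mathbb Q}\int_0^1v(t,w_t)^2dt$. By Bayes' formula, $v(t,w_t)$ is the $\mathbb Q$-martingale closed by $(f'/f)(w_1)$. This variable has mean $\int f'\,d\gamma=\int x\,d\pi=0$ and second moment $I(\pi)$.

Let $X,X'$ be two solutions driven by the same Brownian motion, whose drifts are almost surely square integrable in time. Since $X-X'$ is absolutely continuous, $X\vee X'$ is another such solution. All such solutions have the same law \cite[Proposition 5.3.10]{KS}, so $X=X'$. The Yamada--Watanabe argument \cite[Section 5.3.D]{KS} only compares two copies of the given weak solution, and so shows that this solution is strong. We solve the equation with our $B$ and put $p_t=-v(t,X_t)$. As $X$ and $B$ generate the same filtration, $p\in\M$.
\end{proof}

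We use the following standard facts on the quadratic Wasserstein distance $W_2$ \cite[Theorems 8.3.1, 8.4.7, 9.4.10, 10.4.9 and Section 10.1]{AGS}. Let $\pi=f\gamma$ and $\pi'$ have finite variance, with $I(\pi)<\infty$. Put $g=f'/f$ and $d=\mathrm{id}-\mathcal T$, where $\mathcal T$ is the monotone map from $\pi$ to $\pi'$. Norms and inner products are those of $L^2(\pi)$.
\begin{enumerate}[\upshape (a)]
\item $\|d\|=W_2(\pi,\pi')$ and $H(\pi)-H(\pi')\le\langle g,d\rangle$.
\item Let $(\pi_r)$ be a weakly continuous solution of $\partial_r\pi_r+\partial_x(v_r\pi_r)=0$ on a compact interval, with $\int\|v_r\|^2dr<\infty$ and $I(\pi_r)$ bounded. Then $H(\pi_r)$ and $W_2^2(\pi_r,\pi')$ are absolutely continuous, with derivatives $\langle g_r,v_r\rangle$ and $2\langle d_r,v_r\rangle$.
\item $\sqrt{I(\pi)}=\limsup_{\pi'\to\pi}(H(\pi)-H(\pi'))_+/W_2(\pi,\pi')$, and $I$ is lower semicontinuous for $W_2$.
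\end{enumerate}

\begin{Lemma}\label{lem:fisher}
Let $a$ be progressively measurable with $D:=\int_0^1\E[a_t^2]\,(1-t)^{-1}dt<\infty$. Then the law of $B_1+\int_0^1a_t\,dt$ satisfies $I\le2D$.
\end{Lemma}

\begin{proof}
Fix $\delta>0$ and an independent standard Gaussian variable $G$. Use the time $r=\log(t+\delta)$, which runs from $r_0=\log\delta$ to $r_1=\log(1+\delta)$. Let $\pi_r$ be the law of
\[
U_r=(t+\delta)^{-1/2}\Big(\sqrt\delta\,G+B_t+\int_0^ta_s\,ds\Big).
\]
Then $\pi_{r_0}=\gamma$. Moreover $I(\pi_r)$ is bounded, because $U_r$ has bounded second moments and an independent Gaussian summand of variance at least $\delta/(1+\delta)$. In the time $r$, the process $U$ has unit volatility and drift $-U/2+\sqrt{t+\delta}\,a_t$. By Itô's formula, $(\pi_r)$ solves the continuity equation in (b) with
\[
v_r=u_r-\tfrac12g_r,\qquad u_r(x)=\sqrt{t+\delta}\,\E[a_t\mid U_r=x],\qquad\|u_r\|^2\,dr\le\E[a_t^2]\,dt .
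\]
Fix $\varepsilon>0$ and $\pi'$ with $H(\pi')<\infty$. Put $s=r_1+\varepsilon-r$ and
\[
\Psi(r)=\frac{H(\pi_r)-H(\pi')}{s}-\frac{W_2^2(\pi_r,\pi')}{s^2}.
\]
Write $\tilde v=v+d/s$. By (a), (b) and $g=2(u-v)$, for almost every $r$,
\[
\Psi'\le\frac{\langle g,v\rangle}s+\frac{\langle g,d\rangle}{s^2}-\frac{2\langle d,v\rangle}{s^2}-\frac{2\|d\|^2}{s^3}
=\frac1s\Big\langle g-\frac{2d}s,\tilde v\Big\rangle=\frac2s\langle u-\tilde v,\tilde v\rangle\le\frac{\|u\|^2}{2s}.
\]
Now $\Psi(r_0)\le0$ and $s\ge\log\frac{1+\delta}{t+\delta}\ge\frac{1-t}{1+\delta}$. Hence $\Psi(r_1)\le(1+\delta)D/2$, that is,
\[
H(\pi_{r_1})-H(\pi')\le\frac{W_2^2(\pi_{r_1},\pi')}\varepsilon+\frac{\varepsilon(1+\delta)D}2 .
\]
Minimising over $\varepsilon$ and using (c) gives $I(\pi_{r_1})\le2(1+\delta)D$. Let $\delta\to0$ and use lower semicontinuity.
\end{proof}

\noindent(i) Let $p\in\M$. For $t<1$, put $M_t=\int_0^t\tau^{-1}dp$ and $a_t=-2\tau M_t$. Integration by parts gives $\int_0^ta_s\,ds=\tau^2M_t-\int_0^t\tau\,dp$, and $\|\tau^2M_t\|_{L^2}\le\tau\|p_1\|_{L^2}$. So $\int_0^1a_t\,dt=-\int_0^1p_t\,dt$. By Fubini's theorem,
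\[
\int_0^1\frac{\E[a_t^2]}{1-t}\,dt=4\,\E\int_0^1(1-t)\int_0^t\frac{d\langle p\rangle_s}{(1-s)^2}\,dt=2\,\E[p_1^2].
\]
Lemma~\ref{lem:fisher} gives the claim.

\medskip\noindent(ii) Sufficiency and the upper bound follow from Lemma~\ref{lem:foll}. Necessity and the lower bound follow from (i) and \eqref{eq:ent}, since passing to the terminal marginal does not increase relative entropy.

\medskip\noindent(iii) Let $\kappa_n\to0$, and let $p^n$ implement $\pi$ with cost at most $\mathcal C_{\kappa_n}(\pi)+\kappa_n^2$. Since $\frac12\E\int_0^1(p^n_t)^2dt\ge H(\pi)$, it suffices to prove $\liminf_n\E[(p^n_1)^2]\ge I(\pi)$.

By \eqref{eq:sand}, $\frac12\E\int_0^1(p^n_t)^2dt\to H(\pi)$. Let $\mathbb Q^n$ be the law of $X^n=B-\int_0^\cdot p^n_t\,dt$, and take $p,X,\mathbb Q$ from Lemma~\ref{lem:foll}. As $X^n_1$ has law $\pi$, \eqref{eq:ent} gives
\[
H(\mathbb Q^n\mid\mathbb Q)=H(\mathbb Q^n\mid\mathbb W)-H(\pi)\to0 .
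\]
By Pinsker's inequality, $\mathbb Q^n\to\mathbb Q$ in total variation. Fix $t<1$ and a bounded measurable $\psi$. The variables $X^n_t-X^n_1$ are bounded in $L^2$, so
\[
\tau\,\E[\psi(X^n_t)p^n_1]=\E[\psi(X^n_t)(X^n_t-X^n_1)]\longrightarrow\E[\psi(X_t)(X_t-X_1)]=\tau\,\E[\psi(X_t)p_t].
\]
Thus $\E[\psi(X_t)p_t]\le\|\psi(X_t)\|_{L^2}\liminf_n\|p^n_1\|_{L^2}$. Since $p_t$ is a function of $X_t$, we get $\liminf_n\E[(p_1^n)^2]\ge\E[p_t^2]$. The right side tends to $I(\pi)$ as $t\to1$.\hfill$\Box$

\subsection{Proofs of Proposition~\ref{prop:burgers} and Lemma~\ref{lem:est}}\label{app:burgers}

\begin{proof}[Proof of Proposition~\ref{prop:burgers}]
Consider \eqref{eq:burgers} with any smooth coefficient $h(\tau)\ge0$ in place of $k$. By standard parabolic theory \cite[Chapter V]{LSU}, the datum $n\chi(ny)$ has a unique bounded classical solution $q^n[h]$, whose derivatives are bounded on bounded time intervals. The maximum principle, applied to the solution and to its $y$-derivative, shows that it is nonnegative and nondecreasing in $y$.

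\emph{Comparison.} Let $\underline q$ be a bounded subsolution, and let $\overline q\ge0$ be a supersolution that is nondecreasing in $y$. The difference $\Delta=\underline q-\overline q$ is bounded above, and
\[
\partial_\tau\Delta-\tfrac12\partial_{yy}\Delta+h\,\underline q\,\partial_y\Delta+h\,(\partial_y\overline q)\,\Delta\le0 .
\]
The first order coefficient is bounded and the zeroth order coefficient is nonnegative. So $\Delta\le0$, provided $\limsup\Delta\le0$ at each point of $\{\tau=0\}$.

It follows that $q^n[h]$ increases in $n$ to a limit $q[h]\in[0,\infty]$. If $h_1\le h_2$ on $[0,\tau_0]$, then $q^n[h_2]$ is a subsolution for $h_1$, so $q[h_2]\le q[h_1]$ on $(0,\tau_0]$.

\emph{Scaling.} For $a,c>0$, the function $a\,q^n[h](c^2\tau,cy)$ solves the equation with coefficient $\tilde h(\tau)=(c/a)h(c^2\tau)$. Its datum lies between the data of indices $n\min(a,c)$ and $n\max(a,c)$. Hence $q[\tilde h](\tau,y)=a\,q[h](c^2\tau,cy)$. In particular $q[h/a]=a\,q[h]$. For $k_*(\tau)=\tau$, the choice $a=c^3$ gives
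\[
q_*(\tau,y):=q[k_*](\tau,y)=\tau^{-3/2}\,b_*(y/\sqrt\tau),\qquad b_*:=q_*(1,\cdot).
\]

\emph{Bounds.} Put $z=y/\sqrt\tau$ and $\overline q=11\tau^{-3/2}e^z$. Then
\[
\partial_\tau\overline q-\tfrac12\partial_{yy}\overline q+\tau\overline q\,\partial_y\overline q=\frac{\overline q}\tau\Big(11e^z-\frac z2-2\Big)>0,
\]
because the bracket has minimum $(\log22-3)/2>0$. Near $(0,y)$, $\overline q$ tends to infinity if $y>0$, while $q^n[k_*]$ tends to $0$ if $y\le0$. So $b_*(z)\le11e^z$.

By concavity, $\frac{k(\tau_0)}{\tau_0}k_*\le k\le\frac2\kappa k_*$ on $[0,\tau_0]$. Therefore $\frac\kappa2q_*\le q\le\frac{\tau_0}{k(\tau_0)}q_*$ at time $\tau_0$. These are the two inequalities between $b$ and $b_*$.

Next, $k\le k_0:=k(\tau_0)$ on $[0,\tau_0]$. With $\Gamma(y)=\int_0^y\chi$, the Cole--Hopf formula gives
\[
q^n[k_0](\tau,y)=-\frac1{k_0}\,\partial_y\log\E\big[e^{-k_0\Gamma(n(y+B_\tau))}\big]\longrightarrow\frac{\Lambda(y/\sqrt\tau)}{k_0\sqrt\tau}.
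\]
Hence $b\ge\Lambda$.

Finally, $q^n[k]$ and $q^n[k_*]$ are locally bounded on $\{\tau>0\}$, uniformly in $n$. Interior parabolic estimates \cite[Chapter IV]{LSU} then bound all their derivatives locally. So the limits are smooth solutions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The drift in \eqref{eq:Y} is locally Lipschitz and negative. Hence $Y_t\le y+B_t$ and, by monotonicity, $0<Q_t\le q(\tau,y+B_t)$. With \eqref{eq:b}, this excludes explosion and shows that $\sup_{s\le t}Q_s$ has all moments for $t<1$. By Itô's formula and \eqref{eq:burgers}, $Q$ is a local martingale, hence a martingale on $[0,t]$. The same argument applies from any starting time and point, and also to $(k_*,q_*)$.

The martingale property gives $\E[b_t]=b_0\omega(\tau)$. So, for any $R>0$,
\begin{equation}\label{eq:markov}
\P(z_t\ge-R)\le b_0\,\omega(\tau)/\Lambda(-R).
\end{equation}
We have $dz_t=\tau^{-1}(z_t/2-b_t)\,dt+\tau^{-1/2}dB_t$, and $z/2-b\le-|z|/2$ because $b\ge z_+$. Thus $F(t)=\E[e^{\theta z_t}]$ satisfies
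\[
\tau F'(t)\le\frac\theta2\,\E\big[e^{\theta z_t}(\theta-|z_t|)\big]\le-2F(t)+C\,\P(|z_t|\le\theta+4/\theta)\le-2F(t)+C'\omega(\tau).
\]
The expectations are justified by $Y\le y+B$, and the last step uses \eqref{eq:markov}. By concavity of $k$, the ratio $\omega(u)/u^{3/2}$ is nonincreasing, and it equals $1$ at $u=1$. Integrating the inequality for $(F/\tau^2)'$ therefore gives
\[
F(t)\le\tau^2e^{\theta y}+C'\tau^2\int_\tau^1\frac{\omega(u)}{u^3}\,du\le(e^{\theta y}+2C')\,\omega(\tau).
\]
Since $b|z|\le22(e^{z/2}+e^{2z})$, it follows that $\E[b_t;|z_t|>R]\le C''\omega(\tau)/R$. For $R$ large, this is at most $b_0\omega(\tau)/2$. Then $11e^R\,\P(|z_t|\le R)\ge b_0\omega(\tau)/2$. Uniformity of the constants follows from $\Lambda(y)\le b_0\le11e^y$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cap}, items (4) and (5)}\label{app:tails}

Recall that $\ell-\hat Z=-Y_1\ge0$.

\paragraph{Proof of (5).} The point $y$ lies in a bounded set depending only on $\ell$, so the constants in \eqref{eq:est} depend only on $\ell$. Since $\frac\tau{\kappa+\tau}\le k(\tau)\le\frac{2\tau}{\kappa+\tau}$, it suffices to compare $\P(-Y_1\le x)$ with $\omega(x^2)$.

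Take $\tau=x^2$. We have $Y_1\le Y_t+B_1-B_t$ and $\Phi(u)\le e^{u+1/2}$. Hence
\[
\P(-Y_1\le x)\le\E[\Phi(z_t+1)]\le e^{3/2}C_1\,\omega(x^2).
\]
For the lower bound, put $R'=2(11e^R+R)$. By \eqref{eq:mY} and $K(\tau)\le\tau k(\tau)$, on $\{|z_t|\le R\}$ we have
\[
\E_t[-Y_1]=K(\tau)Q_t-Y_t\le\sqrt\tau\,(b_t-z_t)\le R'\sqrt\tau/2 .
\]
Now take $\tau=(x/R')^2$. The conditional Markov inequality gives
\[
\P(-Y_1\le x)\ge\tfrac c2\,\omega(\tau)\ge\tfrac c2\,(R')^{-3}\,\omega(x^2).
\]

\paragraph{Proof of (4), Step 1: a universal limit measure.} In logarithmic time, $\zeta_s=z_{1-e^{-s}}$ solves
\[
d\zeta_s=\big(\zeta_s/2-b(e^{-s},\zeta_s)\big)ds+dW_s
\]
for a Brownian motion $W$. Let $\zeta^*$ solve the same equation with $b_*$ in place of $b$, and let $\Pi$ be its transition kernel over one unit of time. By the first paragraph of the proof of Lemma~\ref{lem:est}, $\zeta^*$ does not explode, $\Pi b_*=e^{-3/2}b_*$, and $b(e^{-s},\zeta_s)$ is a supermartingale from any starting point.

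By \eqref{eq:b}, $b(e^{-s},\cdot)\to b_*$ locally uniformly as $s\to\infty$. Start $\zeta_{s+\cdot}$ and $\zeta^*$ at $z$ and drive them by the same noise. By Gronwall's lemma, the first converges almost surely to the second, uniformly on bounded time intervals and locally uniformly in $z$.

Put
\[
\nu_s=\frac{\kappa}{2Q_0}\,e^{3s/2}\,\mathrm{Law}(\zeta_s).
\]
By \eqref{eq:est}, $\int(e^{z/2}+e^{3z})\,d\nu_s$ is bounded in $s$, and $\int b(e^{-s},\cdot)\,d\nu_s\to1$. So the measures $(e^z+e^{2z})\nu_s$ are bounded and tight. We write $\nu_{s_n}\Rightarrow\nu$ when these weighted measures converge weakly. It implies $\int f_n\,d\nu_{s_n}\to\int f\,d\nu$ whenever $|f_n|\le C(e^z+e^{2z})$ and $f_n$ converges locally uniformly to a continuous $f$.

Any sequence tending to infinity has a subsequence $(s_n)$ such that $\nu_{s_n+j}\Rightarrow\bar\nu_j$ for every $j\in\mathbb Z$. Let $f$ be continuous with compact support. Then $|f|\le C\Lambda$, so the supermartingale property gives $|\E[f(\zeta_{s+1})\mid\zeta_s=z]|\le11Ce^z$. Passing to the limit in the Markov property yields $\bar\nu_{j+1}=e^{3/2}\bar\nu_j\Pi$. Thus the $\hat\nu_j=b_*\bar\nu_j$ form a tight family of probability measures with
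\begin{equation}\label{eq:entrance}
\hat\nu_{j+1}=\hat\nu_j\hat\Pi\quad(j\in\mathbb Z),\qquad\hat\Pi(z,dz')=e^{3/2}\,\frac{b_*(z')}{b_*(z)}\,\Pi(z,dz').
\end{equation}
The kernel $\hat\Pi$ is Markov. Since $\zeta^*$ has smooth drift and unit volatility, for each compact set $\mathcal K$ there is $\varepsilon>0$ such that $\hat\Pi(z,\cdot)\ge\varepsilon\,\mathrm{Leb}|_{[0,1]}$ for all $z\in\mathcal K$.

Only one tight family of probability measures satisfies \eqref{eq:entrance}. Indeed, let $(\hat\nu'_j)$ be another, and put $\delta_j=(\hat\nu_j-\hat\nu'_j)^+(\R)$. This sequence is nonincreasing and bounded by $1$. Suppose that $\delta_{j_0}=\delta>0$, and choose $\mathcal K$ of mass at least $1-\delta/2$ under all the measures. For $j\le j_0$, the positive and negative parts of $\hat\nu_j-\hat\nu'_j$ each give $\mathcal K$ mass at least $\delta/2$. Hence $\delta_{j+1}\le\delta_j-\varepsilon\delta/2$ for all $j\le j_0$, which is impossible.

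The kernel $\hat\Pi$ involves neither $\kappa$ nor $\ell$. We conclude that $\nu_s\Rightarrow\nu_*$ as $s\to\infty$, for a nonzero measure $\nu_*$ that depends on no parameter.

\paragraph{Step 2: the distance to the cap.} Let $\theta\ge1$ and $\tau=\theta^{-2}$. Apply Itô's formula to $\exp(\theta Y_{t'}+\theta^2(1-t')/2)$ for $t'\in[t,1]$. The stochastic integral is a martingale because $Y\le y+B$. Substituting $t'=1-u\tau$ gives
\[
\E[e^{\theta Y_1}]=e^{1/2}\,\E[e^{z_t}]-\int_0^1e^{u/2}\,\E\big[e^{\sqrt u\,z_{1-u\tau}}\,b_{1-u\tau}\big]\frac{du}{\sqrt u}.
\]
We have $e^{\sqrt uz}b\le11(e^z+e^{2z})$. Step 1 and dominated convergence then give, as $\theta\to\infty$,
\[
\theta^3\,\E[e^{\theta Y_1}]\longrightarrow\frac{2Q_0}\kappa\int\Big(e^{z+1/2}-b_*(z)\int_0^1u\,e^{u/2+\sqrt uz}\,du\Big)\nu_*(dz)=:6c_1\frac{Q_0}\kappa .
\]
The constant $c_1$ is absolute and finite, and it is positive by (5). Karamata's Tauberian theorem \cite[Section XIII.5]{Fel} yields $\P(-Y_1\le x)\sim c_1(Q_0/\kappa)\,x^3$.

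\paragraph{Step 3: the terminal price.} Letting $t\to1$ in \eqref{eq:pQ} gives
\[
S:=\hat p_1+\frac{Q_0}{1+\kappa}=\int_0^\infty\frac{\kappa}{2\kappa+e^{-s}}\,e^{s/2}\,b(e^{-s},\zeta_s)\,ds .
\]
Fix $U>0$ and put $s_r=2\log r$, with $r$ large. Split $S=S^-+S^0+S^+$ at the times $s_r-U$ and $s_r+U$. By \eqref{eq:b} and \eqref{eq:est}, the first and fourth moments of $b(e^{-s},\zeta_s)$ are $O(e^{-3s/2})$. Hence $\E[S^+]\le Ce^{-U}r^{-2}$ and, by Minkowski's inequality, $\E[(S^-)^4]\le Ce^{-U/2}r$. So for $\varepsilon>0$, with $C$ independent of $U$, $\varepsilon$ and $r$,
\begin{equation}\label{eq:rest}
r^3\,\P(S^-+S^+>\varepsilon r)\le C\big(\varepsilon^{-1}e^{-U}+\varepsilon^{-4}e^{-U/2}\big).
\end{equation}
Let $\psi_\varepsilon(x)=\min\{1,(x-1)_+/\varepsilon\}$. As $\psi_\varepsilon(x)\le x$ for $x\ge0$, the supermartingale property bounds $\E[\psi_\varepsilon(S^0/r)\mid\zeta_{s_r-U}=z]$ by $C_Ue^z$. By Step 1,
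\[
\frac{\kappa r^3}{2Q_0}\,\E[\psi_\varepsilon(S^0/r)]\longrightarrow\Theta_{U,\varepsilon}:=e^{3U/2}\int\E_z\Big[\psi_\varepsilon\Big(\frac12\int_0^{2U}e^{(u-U)/2}\,b_*(\zeta^*_u)\,du\Big)\Big]\nu_*(dz).
\]
The number $\Theta_{U,\varepsilon}$ is finite and depends only on $U$ and $\varepsilon$. It is positive, because $b_*\ge z_+$ and the law of $\zeta^*$ has full support among continuous paths started at $z$.

Put $F(r)=\frac{\kappa}{2Q_0}r^3\,\P(S>r)$. We have
\[
\P(S>r)\ge\E[\psi_\varepsilon(S^0/r)]\ge\P\big(S>(1+2\varepsilon)r\big)-\P(S^-+S^+>\varepsilon r).
\]
With \eqref{eq:rest}, this gives
\[
\Theta_{U,\varepsilon}\le\liminf_{r\to\infty}F(r)\le\limsup_{r\to\infty}F(r)\le(1+2\varepsilon)^3\Big(\Theta_{U,\varepsilon}+C'\big(\varepsilon^{-1}e^{-U}+\varepsilon^{-4}e^{-U/2}\big)\Big).
\]
Let $U\to\infty$ and then $\varepsilon\to0$. We find that $F(r)$ converges to $\sup_{U,\varepsilon}\Theta_{U,\varepsilon}=:c_2/2$, an absolute constant in $(0,\infty)$. Since $S-\hat p_1$ is constant, (4) follows.\hfill$\Box$

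\end{document}
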